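# Estimating Firm-Level Inefficiency When Both Error Distributions Are Unknown: Oracle Bounds under Normal Scale-Mixture Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional expectation and conditional mode estimators of technical inefficiency require one distribution for noise and another for inefficiency. We study how much accuracy is lost when neither is known. Firms are i.i.d., the noise is any scale mixture of normals with finite variance, and the frontier is at first taken as known. We introduce a reflection formula that uses only the density of the composed error. Its risk exceeds that of the correctly specified conditional expectation by at most an absolute constant times the Donoho–Johnstone ideal risk, with no logarithmic factor. This order cannot be improved when noise scale and inefficiency may be dependent. If they are independent and positive inefficiency has a nonincreasing density, the formula is within an absolute factor of the correctly specified risk, and the factor tends to one as the share of inefficient firms tends to zero. A sample version has the same property up to an explicit remainder. When that share vanishes and the remainder is negligible, its full efficiency survives estimation of a linear frontier, in probability, provided the noise has finite Fisher information. With a known frontier, independent noise, and a share that vanishes but not too quickly, the same estimator attains the exact asymptotic minimax risk for every noise law in the class, including heavy-tailed ones.

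**Keywords:** Stochastic Frontier Model, Efficiency Estimation, Empirical Bayes, Misspecification, Minimax Optimality.

## 1 Introduction

Consider the stochastic frontier model of Aigner et al. (1977),

$$y_i=x_i'\beta+\varepsilon_i,\qquad \varepsilon_i=v_i-u_i,\qquad i=1,\dots,n, \tag{1}$$

with noise $v_i$ and inefficiency $u_i\ge0$. Since Jondrow et al. (1982), practitioners have recovered $u_i$ by choosing a distribution for each error component and reporting the mean or mode of $u_i$ given $\varepsilon_i$. Economic theory says little about either choice. Normal, Laplace (Horrace and Parmeter, 2018) and Student $t$ (Wheat et al., 2019) noise are all in use, and they divide a large residual between bad luck and inefficiency very differently.

Horrace, Jung and Yang (2022) ask whether some estimator is protected against a wrong choice. They note that the normal-exponential mode is the soft threshold $[-\varepsilon_i-\lambda]_+$. With $\lambda=\sigma_v\sqrt{2\log n}$, they bound its risk by roughly $2\log n$ times the ideal risk $\sum_i\min(u_i^2,\sigma_v^2)$ of Donoho and Johnstone (1994). They recommend it for competitive markets, where most firms are efficient.

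That guarantee requires normal noise of known variance. It also leaves open the comparison a practitioner cares about most, which is with the estimator that would have been used had both distributions been known. This paper makes that comparison for i.i.d. firms when the noise is an unknown scale mixture of normals with finite variance.

The idea is that inefficiency never moves a firm above the frontier, so positive residuals show how many negative residuals of the same size are due to noise. If $f_\varepsilon$ is the density of the composed error, this suggests estimating the inefficiency of a firm with $\varepsilon<0$ by

$$|\varepsilon|\left(1-\frac{f_\varepsilon(|\varepsilon|)}{f_\varepsilon(-|\varepsilon|)}\right), \tag{2}$$

and by zero otherwise. We call (2) the reflection formula. Our first three results take the frontier as known.

First, the risk of (2) exceeds that of the correctly specified conditional expectation by at most an absolute constant times the ideal risk. This holds even if inefficiency and the noise scale are dependent. In that generality, no estimator has an excess risk of smaller order.

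Second, suppose the two are independent and positive inefficiency has a nonincreasing density, as in the half-normal, exponential and uniform models. Then the risk of (2) is within an absolute factor of the correctly specified risk. The factor tends to one as the share of inefficient firms tends to zero, uniformly over both distributions. A sample version achieves this up to an explicit remainder.

Third, suppose inefficiency is independent of the noise and the share of inefficient firms vanishes, but not too quickly. Then the sample version attains the exact minimax constant for every noise law in the class.

Lastly, the asymptotic efficiency in the second result persists, in probability, when a linear frontier is estimated. For this we need bounded regressors and noise with finite Fisher information.

The closest earlier work is of three kinds.

- **Empirical Bayes.** Tweedie's formula (Robbins, 1956; Efron, 2011) and the estimator of Jiang and Zhang (2009) remove the prior but keep known normal noise. Extensions rely on approximate normality (Chen et al., 2026), unit-level variance estimates (Zhao and Sugasawa, 2026), or repeated observations (Ignatiadis et al., 2023). In the frontier literature, Kneip et al. (2015) allow normal noise of unknown variance. We have one observation per firm and do not know the noise law.
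- **Sparse estimation.** The minimax constant under normal noise is due to Donoho et al. (1992), and Abramovich et al. (2006) adapt to unknown sparsity. Averkamp and Houdré (2003) study known non-normal noise. Comminges et al. (2021) obtain optimal rates for unknown noise in a given tail class. These results do not compare risk with that of the Bayes rule.
- **Multiple testing.** Using one tail to count the noise in the other is an idea from Barber and Candès (2015) and Arias-Castro and Chen (2017). Xiang et al. (2024) write a related density ratio as a posterior expectation under normal noise. We borrow these devices. To our knowledge, the risk bounds are new.

Section 2 studies the formula. Section 3 gives the sample version and its optimality properties. Section 4 treats an estimated frontier, and Section 5 concludes. Proofs are in the Appendix.

## 2 The Reflection Formula and Its Risk

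### 2.1 Model and Formula

**Assumption 1.** *The triples $(u_i,s_i,\xi_i)$ are i.i.d., and $v_i=s_i\xi_i$. Here $u_i\ge0$, $s_i>0$, $\sigma^2=E s_i^2<\infty$, and $\xi_i\sim N(0,1)$ is independent of $(u_i,s_i)$.*

The scale $s_i$ is unobserved, and the joint law of $(u_i,s_i)$ is unknown. The assumption covers normal, Laplace, logistic and finite-variance Student $t$ noise (Andrews and Mallows, 1974). It also covers heteroskedasticity related to inefficiency. No moment of $u_i$ is required. We drop the subscript $i$ where possible.

The data are the shortfalls

$$Z_i=-\varepsilon_i-m=u_i-v_i-m,$$

where $m\in[0,\sigma]$ is a constant. A known frontier corresponds to $m=0$. A positive $m$ means that the level of the frontier is understated, which we need in Section 4. Our estimator does not use $m$.

The risk of a rule $\delta$ is $R(\delta)=E(\delta(Z)-u)^2$. The risk of an estimator based on the whole sample is $R(\hat u)=n^{-1}\sum_iE(\hat u_i-u_i)^2$.

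Let $\delta^e(z)=E(u\mid Z=z)$ be the correctly specified conditional expectation. Its risk $R^*$ does not depend on $m$. Every estimator satisfies

$$R(\hat u)=R^*+\frac1n\sum_iE\big(\hat u_i-\delta^e(Z_i)\big)^2. \tag{3}$$

Thus $R^*$ is a lower bound for the risk of every conditional mean or mode, however it is specified or tuned.

Let $h$ be the density of $Z$. The reflection rule is

$$\delta^r(z)=z\left[1-\frac{h(-z)}{h(z)}\right]_+\ \text{ for }z>0,\qquad \delta^r(z)=0\ \text{ for } z\le0. \tag{4}$$

For $m=0$ this is (2).

### 2.2 The Risk of the Formula

Write

$$\kappa=E\min(u^2,s^2),\qquad q=P(u>0)$$

for the ideal risk and the share of inefficient firms. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The sharper results use the following shape restriction.

**Assumption 2.** *Inefficiency $u$ is independent of $s$. Given $u>0$, it has a nonincreasing density on $(0,\infty)$.*

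The half-normal, exponential and uniform models have $q=1$. The zero-inefficiency model of Kumbhakar et al. (2013) has $q<1$.

**Theorem 1.** *Let Assumption 1 hold.*

*(1) $R(\delta^r)\le R^*+C(\kappa+m^2)$.*

*(2) If Assumption 2 also holds, then*

$$R(\delta^r)\le\left(1+\frac{C}{\sqrt{\log(e/q)}}\right)R^*+Cm^2 .$$

*(3) Let $m=0$ and $\bar q\in(0,1]$. There are two laws satisfying Assumption 1, each with $s\le1$ and $\kappa\le q\le \bar q$, such that for every $n$ every estimator has $R(\hat u)\ge R^*+\bar q/100$ under at least one of them.*

Results (1) and (3) identify $\kappa$ as the order of the worst-case price of not knowing the two distributions. The bound in (1) does not deteriorate with the tails of the noise. By (2), the price is a vanishing fraction of $R^*$ in competitive markets satisfying Assumption 2.

Soft thresholding does not have property (2), even under normal noise. Let positive inefficiency be uniform on $[0,A]$ and let $A\to\infty$. Then $R^*$ is asymptotically at most $q\sigma^2$. The risk of the normal-exponential mode tends to

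$$(1-q)E[v-\lambda]_+^2+q(\lambda^2+\sigma^2),$$

whose minimum over $\lambda$ is asymptotic to $2q\sigma^2\log(1/q)$ as $q\to0$.

The sign restriction on $u$ is essential. Without it, consider $s=1$ and $u\sim N(0,A^2)$ with probability $q$, and $u=0$ otherwise. This is observationally equivalent to $u\equiv0$ with contaminated normal noise. Both models have $\kappa\le q$, but their conditional expectations differ in mean square by at least $qA^2-1$.

## 3 A Feasible Estimator and Its Optimality

### 3.1 The Estimator

A *step rule with $r$ pieces* is $\delta(z)=w(z)[z]_+$, where $w$ takes values in $[0,1]$ and is constant on each of $r$ intervals partitioning $(0,\infty)$. With one piece, this has the form of the normal-half normal conditional mode.

Let $n\ge7$ and $\ell=\log(n+1)$. Let $M=\max_i[-Z_i]_+$ be the largest positive residual. For a step function $w$ on $(0,M)$ with $r(w)$ pieces and values in $\{0,1/n,\dots,1\}$, define

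$$Q(w)=\sum_{i:\,|Z_i|<M}Z_i^2\Big\{w(|Z_i|)^2\,\mathbf 1\{Z_i>0\}-2\,\mathrm{sgn}(Z_i)\,w(|Z_i|)\Big\}.$$

Let $\hat w$ minimize $Q(w)+75\,\ell^2M^2r(w)$, with ties broken by a fixed rule. The reflection estimator is

$$\hat u_i^r=\begin{cases}0,&Z_i\le0,\\ \hat w(Z_i)Z_i,&0<Z_i<M,\\ Z_i,&\text{otherwise.}\end{cases} \tag{5}$$

On each selected interval, $\hat w$ equals $[1-S_-/S_+]_+$ up to rounding. Here $S_+$ and $S_-$ are the sums of squares of the positive and negative shortfalls whose magnitudes lie in the interval. Like the conditional mode, (5) produces exact zeros.

The estimator requires no distribution, variance or sparsity level as input. Dynamic programming over the sorted magnitudes computes it in $O(n^2)$ operations. The penalty follows the model selection approach of Barron et al. (1999).

### 3.2 Comparison with the Correctly Specified Estimator

Let $V_n=E\max_{i\le n}v_i^2$. This is of order $\log n$ for normal noise, $\log^2n$ for Laplace noise, and $n^{2/\nu}$ for Student $t$ noise with $\nu>2$ degrees of freedom.

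**Theorem 2.** *Let Assumption 1 hold. For every step rule $\delta$ with $r$ pieces and every $\eta\in[1/\ell,1/2]$,*

$$R(\hat u^r)-R^*\le(1+C\eta)\{R(\delta)-R^*\}+\frac C\eta\{R(\delta^r)-R^*+m^2\}+\frac{Cr\ell^2V_n}{n}.$$

Theorem 1 controls the middle term. Suitable choices of $\delta$ then give the main finite-sample result.

**Theorem 3.** *Let Assumption 1 hold.*

*(1) Under Assumption 2,*

$$R(\hat u^r)\le\left(1+\frac{C}{\sqrt{\log(e/q)}}+\frac C{\ell^2}\right)R^*+Cm^2+\frac{C\ell^4V_n}{n}.$$

*(2) If $u$ is independent of $s$ and the density of $v$ is log-concave, then for every distribution of $u$,*

$$R(\hat u^r)\le R^*+C\,E\min(u^2,\sigma^2)+Cm^2+\frac{C\sigma^2\ell^6}{n}.$$

*(3) If $m=0$, the law of $(u,s)$ is fixed, and $s$ has a finite moment of some order above two, then $R(\hat u^r)\to R(\delta^r)\le R^*+C\kappa$.*

With a known frontier, (1) gives $R(\hat u^r)/R^*\to1$ whenever $q\to0$ and $nR^*/(\ell^4V_n)\to\infty$. Both distributions may change with $n$. Result (2) needs no shape restriction on inefficiency, and it covers normal, Laplace and logistic noise at once.

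### 3.3 Minimax Optimality

Fix a noise law. Let $\mathcal G_q$ be the set of all distributions on $[0,\infty)$ that put mass at most $q$ on positive values. Define

$$H(q)=\min_{\lambda\ge0}\big\{E[v-\lambda]_+^2+q\lambda^2\big\}.$$

**Theorem 4.** *Let Assumption 1 hold with $m=0$, a fixed law of $s$, and $u$ independent of $s$. If $q_n\to0$ and $nH(q_n)/(\ell^4V_n)\to\infty$, then*

$$\sup_{\mathcal G_{q_n}}R(\hat u^r)\ \sim\ \inf_{\hat u}\sup_{\mathcal G_{q_n}}R(\hat u)\ \sim\ H(q_n).$$

*The infimum is over all estimators, including those that know $q_n$ and the noise law.*

Table 1 evaluates $H$ from the first-order condition $E[v-\lambda]_+=q\lambda$. The single estimator (5) attains every row.

**Table 1: Minimax Risk per Firm as $q\to0$**

| Noise | $H(q)\sim$ | Sufficient growth condition |
|---|---|---|
| Normal, variance $\sigma^2$ | $2\sigma^2q\log(1/q)$ | $nq/\ell^4\to\infty$ |
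| Laplace, scale $\sigma_v$ | $\sigma_v^2\,q\log^2(1/q)$ | $nq/\ell^4\to\infty$ |
| Student $t$, $P(v>x)\sim ax^{-\nu}$, $\nu>2$ | $\frac{\nu}{\nu-2}\left(\frac{a}{\nu-1}\right)^{2/\nu}q^{1-2/\nu}$ | $(nq)^{1-2/\nu}/\ell^4\to\infty$ |

## 4 Estimating the Frontier

It is customary to ignore estimation error in the residuals. That needs justification here, because without a parametric model we have no bias correction for the intercept.

Split the sample into halves. Estimate $\beta$ by least absolute deviations (LAD) on one half. Apply (5) to the shortfalls $x_i'\hat\beta-y_i$ of the other half, and then exchange the halves. Call the resulting estimates $\tilde u_i$.

**Theorem 5.** *In model (1), let Assumptions 1 and 2 hold. Let the law of $s$ be fixed, and let $v$ have an absolutely continuous density with finite Fisher information. Let the $x_i$ be i.i.d. from a fixed law, bounded, and independent of the errors. Suppose they include a constant and $Exx'$ is nonsingular. The law of $u$ may depend on $n$. If $q\to0$ and $nR^*/(\ell^4V_n)\to\infty$, then*

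$$\frac{\sum_{i=1}^n(\tilde u_i-u_i)^2}{nR^*}\xrightarrow{p}1 .$$

Under these conditions, an analyst who knows neither the frontier nor either distribution does asymptotically as well as one who knows all three. Every noise law in Table 1 has finite Fisher information.

## 5 Conclusions

The one-sidedness of inefficiency can replace much of the parametric structure of a frontier model. Under normal scale-mixture noise, reflection recovers the accuracy of the correctly specified conditional expectation up to a constant multiple of the ideal risk. In competitive markets with independent inefficiency and a nonincreasing density, it recovers that accuracy to first order.

The results have limits. When many firms are inefficient, we obtain only a constant factor, and a well-specified parametric estimator may be materially better. The penalty in (5) was chosen for the proof and is conservative, and we have not studied performance at small sample sizes. Skewed noise is outside the model.

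## Appendix

### Some Preliminary Results

Write $\|\delta\|^2=E\delta(Z)^2$, so that $R(\delta)-R^*=\|\delta-\delta^e\|^2$. Let $\phi_s$ be the $N(0,s^2)$ density, and let $\phi=\phi_1$. The noise density $f=E\phi_s$ is symmetric, positive, and nonincreasing on $(0,\infty)$. We often use the Cauchy–Schwarz inequality in the form

$$(EX)^2/EY\le E(X^2/Y),\qquad Y\ge0, \tag{6}$$

where $X=0$ whenever $Y=0$, and $0/0=0$.

Set $L=\sqrt{2V_n}$, so that $\sigma\le L\le\sigma\sqrt{2n}$. Markov's inequality gives $P(\max_i|v_i|>L)\le1/2$. Considering the disjoint events on which $v_i$ alone exceeds $L$ in absolute value, we obtain

$$nE\big[v^2\mathbf 1\{|v|>L\}\big]\le2V_n. \tag{7}$$

For $a\ge0$ define

$$c_a(z)=z\{\phi(z-a)-\phi(z+a)\}\mathbf 1\{z>0\}-a\phi(z-a).$$

**Lemma 1.** *We have $|c_a(z)|\le a(1+2z^2)\phi(z-a)$. Moreover,*

$$\int\frac{c_a(z)^2}{\phi(z-a)}dz\le C\min(a^2,1),\qquad \int_0^\infty\frac{z^2\{\phi(z-a)-\phi(z+a)\}^2}{\phi(z-a)}dz\le Ca^2 .$$

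*Proof.* Since $\phi(z+a)=e^{-2az}\phi(z-a)$, the pointwise bound follows from $0\le1-e^{-2az}\le2az$ for $z>0$. It implies the first integral bound for $a\le1$.

Let $a>1$. The ratio $c_a(z)/\phi(z-a)$ equals $(z-a)-ze^{-2az}$ for $z>0$ and $-a$ for $z\le0$. In both cases its absolute value is at most $|z-a|+1$, so the first integral is at most 4.

For the second integral, write the numerator as $\{c_a(z)+a\phi(z-a)\}^2$ and use the first. ∎

Let $\theta=u-m$, so that $h(z)=E\phi_s(z-\theta)$. For $z>0$ put

$$o_\pm(z)=E\big[\{\phi_s(z-|\theta|)-\phi_s(z+|\theta|)\}\mathbf 1\{\pm\theta>0\}\big],\qquad g(z)=E\phi_s(z+|\theta|).$$

These functions are nonnegative, and

$$h(z)=o_+(z)+g(z),\qquad h(-z)=o_-(z)+g(z),\qquad g(z)\le f(z).$$

Define $\delta^\dagger(z)=z\,o_+(z)/h(z)$ for $z>0$, and $\delta^\dagger(z)=0$ otherwise. When $m=0$, this equals $\delta^r$. Finally, put

$$N(z)=E\big[\mathbf 1\{\theta>0\}\,c_{\theta/s}(z/s)\big].$$

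**Lemma 2.** *Under Assumption 1,*

$$\|\delta^\dagger-\delta^e\|^2\le2\int\frac{N^2}{h}+2m^2,\qquad \int\frac{N^2}{h}\le C\kappa,\qquad \|\delta^r-\delta^\dagger\|^2\le Cm^2,$$

*and*

$$\int_0^\infty\frac{z^2[h(-z)-h(z)]_+^2}{h(z)+h(-z)}\,dz\le Cm^2. \tag{8}$$

*Proof.* By construction, $N(z)/h(z)=\delta^\dagger(z)-E([\theta]_+\mid Z=z)$. Since $|[\theta]_+-u|\le m$, the first bound follows.

By (6), a change of scale, and Lemma 1,

$$\int\frac{N^2}h\le E\left[\mathbf 1\{\theta>0\}\int\frac{c_{\theta/s}(z/s)^2}{\phi_s(z-\theta)}dz\right]\le CE\min([\theta]_+^2,s^2)\le C\kappa .$$

The last two bounds are trivial if $P(\theta<0)=0$. Otherwise let $k(z)=E[\phi_s(z-|\theta|)\mathbf 1\{\theta<0\}]$. By (6) and the second integral in Lemma 1,

$$\int_0^\infty z^2o_-^2/k\le CE[\theta^2\mathbf 1\{\theta<0\}]\le Cm^2.$$

We have $k(z)\le h(-z)\le h(z)+o_-(z)$ and $[h(-z)-h(z)]_+\le o_-(z)$. This gives (8).

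For $z>0$ we have $\delta^\dagger-\delta^r=z\min(o_+,o_-)/h$. Since $o_+\le h$,

$$\frac{\min(o_+,o_-)^2}{h}\le\frac{\min(h,o_-)^2}{h}\le\frac{2o_-^2}{h+o_-}\le\frac{2o_-^2}{k}.$$

Multiplying by $z^2$ and integrating proves the remaining bound. ∎

### Proof of Theorem 1

**Result (1)** follows from Lemma 2 and the triangle inequality.

**Result (2).** By Khinchine's theorem, every nonincreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $[0,A]$. Hence we may write $u=IAU$, where $I$ is Bernoulli($q$), $U$ is uniform on $[0,1]$, and $I,A,U,s$ are independent.

*A lower bound for $R^*$.* The uniform density on $[0,A]$ is an equal mixture of $(2/A)\sin^2(\pi u/A)$ and $(2/A)\cos^2(\pi u/A)$. Revealing $I$, $A$, $s$ and the mixture component can only lower the Bayes risk.

The first component vanishes at both endpoints and has Fisher information $4\pi^2/A^2$. For such a prior, the van Trees inequality bounds the Bayes risk below by the reciprocal of the sum of the prior and sampling information (Gill and Levit, 1995). Thus

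$$R^*\ge\frac q2E\frac1{s^{-2}+4\pi^2A^{-2}}\ge c\,qE\min(A^2,s^2)\ge c\kappa. \tag{9}$$

*An upper bound for $\int N^2/h$.* Let $N_0$ and $h_0$ be the versions of $N$ and $h$ conditional on $(A,s)$. We claim that

$$\int\frac{N_0^2}{h_0}\le\frac{Cq\min(A^2,s^2)}{\sqrt{\log(e/q)}}+Cm^2. \tag{10}$$

By scaling, we may take $s=1$. Lemma 2, applied conditionally, bounds the left side by $Cq\min(A^2,1)$. This proves (10) if $m>1$ or $q>e^{-8}$. If $A\le m$ or $q=0$, then $N_0=0$.

In the remaining cases put $b=A-m>0$ and $b_0=\sqrt{\log(1/q)/8}\ge1$. Then

$$N_0(z)=\frac qA\int_0^bc_a(z)\,da,\qquad h_0(z)\ge(1-q)\phi(z+m)+\frac qA\{\Phi(z)-\Phi(z-b)\}.$$

*Case I: $b\ge b_0$.* For $z>0$,

$$\int_0^bc_a(z)\,da=\phi(z-b)-\phi(z)-z\{\Phi(z+b)-\Phi(z)\}.$$

For $z\le0$, the absolute value of the integral is at most $\int_0^\infty(|z|+a)\phi(|z|+a)\,da=\phi(z)$. Since $z\{1-\Phi(z)\}\le\phi(z)$, it follows that for all $z$,

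$$|N_0(z)|\le(q/A)\{\phi(z-b)+2\phi(z)\}.$$

Let $y$ be either endpoint of $[z-b,z]$. As $b\ge1$, this interval contains a subinterval of length $1/(1+|y|)$ adjacent to $y$. On that subinterval, $\phi\ge e^{-3/2}\phi(y)$. Hence

$$\Phi(z)-\Phi(z-b)\ge c\,\phi(y)/(1+|y|)\qquad\text{for }y\in\{z,\,z-b\}.$$

Therefore

$$\int\frac{N_0^2}{h_0}\le\frac{Cq}A\int(1+|y|)\phi(y)\,dy\le\frac{Cq}{b_0}.$$

Here $A\ge1$, so (10) holds.

*Case II: $b<b_0$.* Since $m\le1$, Lemma 1 gives

$$\int\frac{c_a(z)^2}{\phi(z+m)}dz\le a^2e^{(a+m)^2}E\{1+2(\xi+2a+m)^2\}^2\le Ca^2e^{4a^2}.$$

Use $b\le A$, Jensen's inequality, and $e^{4b_0^2}=q^{-1/2}$ to get

$$\int N_0^2/h_0\le Cq^{3/2}b^2\le Cq^{3/2}b_0^2\min(A^2,1).$$

As $q^{1/2}b_0^3$ is bounded, (10) holds again.

Now average (10) over $(A,s)$ using (6), and apply (9) and Lemma 2. This yields

$$\|\delta^\dagger-\delta^e\|^2+\|\delta^r-\delta^e\|^2\le\frac{CR^*}{\sqrt{\log(e/q)}}+Cm^2. \tag{11}$$

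**Result (3).** Let $W$ be a standard Brownian motion and let $a>0$. Let $\tau$ be the smaller of $1/2$ and the first time $a+W$ reaches zero. Let $I$ be an independent Bernoulli($\bar q$) variable.

When $I=0$, both laws have $(u,s)=(0,1)$ and the same independent noise. When $I=1$, define them as follows.

- Under the first law, $u=a$, $s=1$ and $v=-W_1$.
- Under the second law, $u=a+W_\tau\ge0$, $s=\sqrt{1-\tau}$ and $v=-(W_1-W_\tau)$.

The strong Markov property shows that the second law satisfies Assumption 1. The observation $Z$ is the same under both laws, and the two conditional expectations differ by $E(IW_\tau\mid Z)$.

Put $\psi=(Z-a)\mathbf 1\{|Z-a|\le1\}$ and $c_0=E[\xi^2\mathbf 1\{|\xi|\le1\}]>0.19$. As $a\to\infty$, dominated convergence and $E(W_{1/2}\mid W_1)=W_1/2$ give

$$E(IW_\tau\psi)\to\bar qc_0/2,\qquad E\psi^2\to\bar qc_0.$$

By the Cauchy–Schwarz inequality, the squared distance between the two conditional expectations is at least $\{E(IW_\tau\psi)\}^2/E\psi^2$. This exceeds $0.04\,\bar q$ for large $a$. By (3) and the triangle inequality, one of the two excess risks is at least a quarter of that squared distance. ∎

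### Proof of Theorem 2

Let $t_i=|Z_i|$ and $Y_i=\mathbf 1\{Z_i>0\}$. The $t_i$ are almost surely distinct. Given all of them, the $Y_i$ are independent Bernoulli variables with means

$$p_i=h(t_i)/\{h(t_i)+h(-t_i)\}.$$

Put $\mu_i=t_i(2p_i-1)$, $\mu_i^-=[-\mu_i]_+$, and $d_i=\delta^r(t_i)=[\mu_i]_+/p_i$.

**Step 1: firms with $t_i>M$.** Label the firms so that $t_1>t_2>\cdots$. Given the magnitudes, $t_i>M$ has probability $\prod_{j\le i}p_j$. On this event,

$$\hat u^r_i-d_i=t_i\min\{1,(1-p_i)/p_i\}.$$

Since $p\min\{1,(1-p)/p\}^2\le1-p$, the conditional expected sum of these squared differences is at most

$$\sum_it_i^2(1-p_i)\prod_{j<i}p_j=E(M^2\mid t_1,\dots,t_n).$$

Also $-Z_i\le v_i+m$ and $m^2\le\sigma^2\le V_n$, so $EM^2\le4V_n$.

**Step 2: expansion of the criterion.** Let $J=\{i:t_i<M\}$, and suppose $J$ is nonempty. Condition on the magnitudes and on $M$. The value of $M$ is determined by the signs outside $J$, so the $Y_i$ with $i\in J$ remain independent with means $p_i$. All sums in Steps 2–4 are over $J$.

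For a candidate $w$, put $e_i=w(t_i)t_i-d_i$, so that $|e_i|\le M$. Put $\zeta_i=(Y_i-p_i)(d_i-2t_i)$ and $Q_0=\sum(Y_id_i^2-2Z_id_i)$. Since $Y_id_i-Z_i=\zeta_i+\mu_i^-$,

$$Q(w)-Q_0=\sum\big(Y_ie_i^2+2e_i\zeta_i+2e_i\mu_i^-\big). \tag{12}$$

The last term is nonnegative, because $\mu_i^->0$ implies $d_i=0$.

**Step 3: a uniform deviation bound.** Let

$$T_i(w)=-\eta Y_ie_i^2-2e_i\zeta_i=-\eta p_ie_i^2-(Y_i-p_i)k_i,$$

where $k_i=\eta e_i^2+2e_i(d_i-2t_i)$. We have $|k_i|\le5M|e_i|$.

Take $\rho=\eta/(25M^2)$, so that $|\rho k_i|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$Ee^{\rho T_i(w)}\le\exp\big(-\rho\eta p_ie_i^2+25\rho^2M^2p_ie_i^2\big)=1 .$$

Candidates with $r$ pieces produce at most $(n+1)^{2r}$ distinct vectors $(w(t_i))_{i\in J}$. Write $\mathrm{pen}(w)=75\ell^2M^2r(w)$. Since $\eta\ge1/\ell$, we have $\rho\,\mathrm{pen}(w)\ge3\ell\, r(w)$.

Let $\Xi=\sup_w\{\sum T_i(w)-\mathrm{pen}(w)\}$. Then

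$$Ee^{\rho\Xi}\le\sum_{r\ge1}(n+1)^{-r}\le1,$$

so $E\Xi\le0$ by Jensen's inequality. Let $\hat e_i$ correspond to $\hat w$. By (12),

$$Q(\hat w)-Q_0+\mathrm{pen}(\hat w)\ge(1-\eta)\sum Y_i\hat e_i^2-\Xi. \tag{13}$$

**Step 4: the comparison rule.** Restrict the weight function of $\delta$ to $(0,M)$ and round it to the grid. Call the result $\bar w$, with differences $\bar e_i$. We claim that

$$2\bar e_i\mu_i^-\le\eta p_i\bar e_i^2+4(\mu_i^-)^2/\eta .$$

If $p_i\ge1/4$, this is the arithmetic–geometric mean inequality. If $p_i<1/4$, it follows from $\bar e_i\le t_i\le2\mu_i^-$.

Rounding changes each fitted value by at most $M/n$. Hence, by (12), the conditional expectation of $Q(\bar w)-Q_0$ is at most

$$(1+\eta)^2\sum p_i\{\delta(t_i)-d_i\}^2+\frac4\eta\sum(\mu_i^-)^2+CM^2 .$$

Now extend these sums to all firms and take unconditional expectations. The first sum has mean $n\|\delta-\delta^r\|^2$. The second has mean at most $Cnm^2$, by (8).

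**Step 5: conclusion.** The penalized criterion at $\hat w$ is at most its value at $\bar w$. Combine this with (13), Step 1 and Step 4. Firms with $Z_i\le0$ have $\hat u_i^r=\delta^r(Z_i)=0$. We obtain

$$\frac1n\sum_{i=1}^nE\{\hat u_i^r-\delta^r(Z_i)\}^2\le(1+C\eta)\|\delta-\delta^r\|^2+\frac{Cm^2}\eta+\frac{Cr\ell^2V_n}n. \tag{14}$$

Replace $\delta^r$ by $\delta^e$ on both sides, using $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$. This costs at most $C\|\delta^r-\delta^e\|^2/\eta$ and enlarges the constant in $1+C\eta$. Identity (3) completes the proof. ∎

### Proof of Theorem 3

For results (1) and (2), we construct a step rule $\delta$ with at most $C\ell^2$ pieces that is close to $\delta^\dagger$. In both constructions, $w=0$ on $(0,L/n]$ and $w=1$ on $[L,\infty)$. These two ranges contribute at most

$$\frac{L^2}{n^2}+\int_L^\infty\frac{z^2g^2}h\,dz\le\frac{L^2}{n^2}+\int_L^\infty z^2f(z)\,dz\le\frac{CV_n}n \tag{15}$$

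to $\|\delta-\delta^\dagger\|^2$, by (7). It remains to define $w$ on $(L/n,L)$.

**Result (1).** Put $G_1(z)=o_+(z)/z$ and $G_2(z)=g(z)/z$. The weight function of $\delta^\dagger$ is $w^\dagger=G_1/(G_1+G_2)$.

*Both $G_1$ and $G_2$ are nonincreasing.* This is clear for $G_2$. For $G_1$, Assumption 2 implies that $\theta$ has a nonincreasing sub-density $f_\theta$ on $(0,\infty)$. For fixed $s$, the expression

$$\frac1z\int_0^\infty f_\theta(x)\{\phi_s(z-x)-\phi_s(z+x)\}\,dx$$

is the value at radius $z$ of a convolution in $\mathbb R^3$. It is the convolution of the radial function $f_\theta(|x|)/|x|$ with the $N(0,s^2I_3)$ density, as integration in spherical coordinates shows. A convolution of nonnegative, radially nonincreasing functions is radially nonincreasing (Anderson, 1955). Averaging over $s$ gives the claim.

*Discretization.* Monotonicity and $\int_0^\infty zG_j(z)\,dz\le1$ imply $G_j(z)\le2/z^2$. Thus $G_j\le2n^2/L^2$ on $(L/n,L)$.

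Let $G_0=(nL)^{-2}$ and $\tilde G_j=\max(G_j,G_0)$. Round $\tilde G_j$ up to the grid $\{G_0(1+1/\ell)^k:k\ge0\}$ to obtain $\bar G_j$. Each $\bar G_j$ is monotone and takes at most $C\ell^2$ values. Hence

$$w=\bar G_1/(\bar G_1+\bar G_2)$$

has at most $C\ell^2$ pieces.

*The error.* Let $\tilde w=\tilde G_1/(\tilde G_1+\tilde G_2)$. The ratios $w/\tilde w$ and $(1-w)/(1-\tilde w)$ are both within a factor $1+1/\ell$ of one. Therefore

$$|w-\tilde w|\le\min(\tilde w,1-\tilde w)/\ell.$$

Direct subtraction gives $|\tilde w-w^\dagger|\le\min\{1,G_0/(G_1+G_2)\}$. Since $h=z(G_1+G_2)$,

$$\int_{L/n}^Lz^2(\tilde w-w^\dagger)^2h\,dz\le G_0L^4=L^2/n^2 .$$

When $Z>0$, we have $\delta^\dagger\le|\delta^\dagger-u|+u$ and $Z-\delta^\dagger\le|\delta^\dagger-u|+|v|$. Thus

$$\min(\delta^\dagger,Z-\delta^\dagger)\le|\delta^\dagger-u|+\min(u,|v|).$$

By concavity, $E\min(u^2,v^2)\le\kappa$. Together with (15), these bounds give

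$$\|\delta-\delta^\dagger\|^2\le C\{R(\delta^\dagger)+\kappa\}/\ell^2+CV_n/n .$$

By (9) and (11), $R(\delta^\dagger)+\kappa\le C(R^*+m^2)$. Theorem 2 with $\eta=1/2$, combined with (11), proves (1).

**Result (2).** We use two standard properties of a log-concave density. Its location family has monotone likelihood ratio, so $\delta^e$ is nondecreasing. It also satisfies $P(|v|>x)\le Ce^{-cx/\sigma}$, so $V_n\le C\sigma^2\ell^2$.

For $z>0$ let $\delta^c(z)=\min\{\delta^e(z),z\}$. This function is nondecreasing. Since $0\le\delta^\dagger(z)\le z$, it satisfies $|\delta^c-\delta^\dagger|\le|\delta^e-\delta^\dagger|$.

On $(L/n,L)$, use the grid $\{(L/n)(1+1/\ell)^k:k\ge0\}$. Round $\max(\delta^c,L/n)$ down, round $z$ up, and let $w$ be the ratio of the two. Then $0\le w\le1$, there are at most $C\ell^2$ pieces, and

$$|w(z)z-\delta^c(z)|\le2\delta^e(z)/\ell+CL/n .$$

On the event $Z<L$ we have $u\le2L+|v|$. Jensen's inequality and independence give

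$$E\big[\delta^e(Z)^2\mathbf 1\{Z<L\}\big]\le E\min\{u^2,(2L+|v|)^2\}\le E\min(u^2,9L^2)\le C\ell^2E\min(u^2,\sigma^2).$$

Independence also gives $\kappa\le E\min(u^2,\sigma^2)$. With Lemma 2 and (15), we obtain

$$\|\delta-\delta^e\|^2\le CE\min(u^2,\sigma^2)+Cm^2+CV_n/n.$$

Apply Theorem 2 with $\eta=1/2$, together with Theorem 1(1).

**Result (3).** Setting $w=1$ beyond a point $T$ contributes at most $\int_T^\infty z^2f(z)\,dz$ to $\|\delta-\delta^r\|^2$. On $(0,T)$, step functions are dense in $L^2(z^2h\,dz)$. A fixed step rule can therefore make $\|\delta-\delta^r\|$ arbitrarily small.

If $E|v|^\nu<\infty$ for some $\nu>2$, then $V_n\le(nE|v|^\nu)^{2/\nu}$, so $\ell^2V_n/n\to0$. Thus the left side of (14) tends to zero, and $R(\hat u^r)\to R(\delta^r)$. ∎

### Proof of Theorem 4

Write $q=q_n$. The minimizer $\lambda$ in the definition of $H(q)$ solves $E[v-\lambda]_+=q\lambda$. The noise is unbounded, so $\lambda\to\infty$. Moreover,

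$$H(q)=E\big(v[v-\lambda]_+\big)\ge q\lambda^2 .$$

**Lower bound.** Put $k(x)=f(x)[x-\lambda]_+/\lambda$, which integrates to $q$. Let $D=\sqrt{\lambda\sigma}$, so that eventually $2D\le\lambda$.

Let $u=0$ with probability $1-q$. Otherwise let $u=X-D$, where $X$ has density $k/q$. By symmetry of the noise, every rule $\delta$ has risk

$$R(\delta)=(1-q)\int\delta^2f+\int f(y)\int_\lambda^\infty k(x)\{\delta(x-D+y)-(x-D)\}^2\,dx\,dy .$$

For $|y|\le D$ and $x>\lambda$, we have $0\le x-D+y\le x$. Monotonicity of $f$ then gives

$$\int\delta^2f\ge\int_\lambda^\infty\delta(x-D+y)^2f(x)\,dx.$$

Integrate this inequality against $f(y)\mathbf 1\{|y|\le D\}$, substitute it into the risk, and minimize the resulting quadratic pointwise. Since $k/(f+k)=(x-\lambda)/x$,

$$R(\delta)\ge(1-q)P(|v|\le D)\int_\lambda^\infty(x-D)^2\,\frac{x-\lambda}{x}f(x)\,dx\ge(1-q)P(|v|\le D)\Big(1-\frac D\lambda\Big)^2H(q).$$

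Thus $R^*\ge(1-o(1))H(q)$ for this member of $\mathcal G_q$. By (3), the same bound holds for every estimator.

**Upper bound.** Let $z_j=\lambda(1+1/\ell)^j$. For $z<L$, set $w(z)=0$ if $z<\lambda$, and $w(z)=1-\lambda/z_j$ if $z_j\le z<z_{j+1}$. For $z\ge L$, set $w(z)=1$.

Eventually $L/\lambda\le\sqrt{2n}$, so this rule has at most $C\ell^2$ pieces. For $z>0$ it satisfies

$$0\le z-\delta(z)\le(1+1/\ell)\lambda,\qquad \delta(z)^2\le[z-\lambda]_+^2+z^2\mathbf 1\{z\ge L\}.$$

The first inequality gives $|\delta(Z)-u|\le|v|+(1+1/\ell)\lambda$ when $Z>0$. The same bound holds when $Z\le0$, because then $u\le|v|$. Apply it to inefficient firms, and apply the second inequality to efficient firms. By (7), uniformly over $\mathcal G_q$,

$$R(\delta)\le E[v-\lambda]_+^2+2V_n/n+q\{\sigma+(1+1/\ell)\lambda\}^2=(1+o(1))H(q).$$

Now use Theorem 2 with $\eta=\max(\sigma/\lambda,1/\ell)\to0$. Since $\kappa\le q\sigma^2$, Theorem 1(1) bounds the middle term by $Cq\sigma\lambda=o(H(q))$. The last term is $o(H(q))$ by assumption. ∎

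### Proof of Theorem 5

In this proof, $K$ denotes constants that may depend on the fixed laws of $v$ and $x$.

**Step 1: the intercept bias.** Finite Fisher information implies that $f$ is bounded. Let $F$ be its distribution function, and let $m\ge0$ be the median of $u-v$. From $EF(m-u)=1/2$ we get

$$F(m)-\tfrac12\le E\min\{1,f(0)u\}\le q .$$

Hence $m\to0$ and $m\le KE\min(u,\sigma)$.

By independence, $\kappa\ge P(s\ge\sigma)E\min(u^2,\sigma^2)$, and $P(s\ge\sigma)>0$. The Cauchy–Schwarz inequality and (9) now give

$$m^2\le Kq\kappa=o(R^*).$$

**Step 2: the LAD error.** Let $\beta_m$ be $\beta$ with its intercept reduced by $m$. Then $x_i'\beta_m-y_i=Z_i$. This variable has median zero, and its density is at least $(1-q)f(z+m)$. The density is therefore bounded below on $[-1,1]$ for all large $n$.

Consider the average LAD criterion at $\beta_m+\gamma$ minus its value at $\beta_m$. Its expectation is at least $|\gamma|^2/K$ on a fixed neighborhood of zero. The absolute value is 1-Lipschitz, so the symmetrization and contraction inequalities bound the expected supremum of its centered version over $|\gamma|\le t$ by $Kt/\sqrt n$.

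Put $\hat\gamma=\hat\beta-\beta_m$. If $|\hat\gamma|\ge t$, convexity makes the criterion difference nonpositive somewhere on $|\gamma|=t$. Markov's inequality then gives $P(|\hat\gamma|\ge t)\le K/(t\sqrt n)$ for small $t$. Thus $\hat\gamma=O_p(n^{-1/2})$.

**Step 3: the loss when $\gamma=0$.** Suppose (5) is applied to the $Z_i$ of one half, of size $n'$. By Theorem 3(1), Step 1 and (3),

$$\sum\{\hat u_i^r-\delta^e(Z_i)\}^2=o_p(nR^*).$$

Let $\chi_i=\{\delta^e(Z_i)-u_i\}^2=\{v_i-E(v_i\mid Z_i)\}^2$, which has mean $R^*$. We have $\chi_i\le2v_i^2+2E(v_i\mid Z_i)^2$. Jensen's inequality and (7) give

$$E[\chi_i-4L^2]_+\le4E[v^2-L^2]_+\le8V_n/n=o(R^*).$$

The sum of the truncated variables $\min(\chi_i,4L^2)$ has variance at most $4nL^2R^*$, which is $o((nR^*)^2)$. Hence $\sum\chi_i/(n'R^*)\xrightarrow{p}1$. By the triangle inequality,

$$\sum(\hat u_i^r-u_i)^2/(n'R^*)\xrightarrow{p}1. \tag{16}$$

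**Step 4: transfer to estimated residuals.** Using $\beta_m+\gamma$ in place of $\beta_m$ amounts to replacing $v_i$ by $v_i-x_i'\gamma$. The loss in (16) depends only on the $u_i$ and these modified noise terms.

Since $f$ has finite Fisher information and $x$ is bounded, the family of laws of $(x,v-x'\gamma)$ is differentiable in quadratic mean at zero. For every deterministic sequence $\gamma_n=O(n^{-1/2})$, the sample laws at $\gamma_n$ and at zero are therefore mutually contiguous (van der Vaart, 1998, Theorem 7.2 and Example 6.5). Adjoining the independent $u_i$ does not change the likelihood ratio.

It follows that (16) holds along every such sequence, and hence uniformly over $|\gamma|\le t/\sqrt n$ for each fixed $t$. The estimate $\hat\gamma$ comes from the other half and is $O_p(n^{-1/2})$. Conditioning on it gives (16) with $\tilde u_i$ in place of $\hat u_i^r$. Adding the two halves completes the proof. ∎
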